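# Limits of Epidemic Prophylaxis on Networks: A Sharp Threshold for Pure Equilibria and the Hardness of Optimal Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the prophylaxis game of Bouveret and Mandel, in which agents pay to weaken the links of an undirected contact network. With identical agents, the game depends on the network and on one normalised cost $R$. We prove that a pure Nash Equilibrium exists on every network if and only if $R\le1$, a range in which deleting every link is an equilibrium. For each fixed $R>1$, deciding existence is NP-hard. This holds in both the local and the global game, and disproves the existence theorem stated for the model. When $R$ is part of the input, we also prove that the optimal social loss is NP-hard to approximate within a factor $1.13$ and, under the Unique Games Conjecture, within any constant. A convex programme achieves a factor logarithmic in the size and the spectral radius of the network.

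## 1 Introduction

Bouveret and Mandel (2020), hereafter BM, model the containment of a susceptible/infected epidemic as a game of costly link reduction. An agent may invest in its own links (the local game) or in any link (the global game). BM state that both games always have a pure equilibrium, and go on to measure its inefficiency. They also argue that uniform social distancing is nearly optimal for suitable horizons and costs. We ask how far guarantees of these two kinds can go.

Our first result determines exactly when existence can be guaranteed for identical agents. If protection is so cheap that an otherwise isolated pair of agents would sever its link, an equilibrium always exists. At every higher price, some network has no pure equilibrium in either game, and recognising such networks is NP-hard.

The cause is a non-convexity. An agent can protect itself by dropping many weak ties or by loosening one strong tie, and a compromise can be worse than both. The two behaviours spread risk with different time profiles. This lets undirected links carry influence of any sign and in either direction. As a result, identical agents can simulate any binary-action game with bounded integer pairwise interactions and no indifference.

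Our second result concerns the planner, and lets the price of protection vary with the instance. Under the Unique Games Conjecture and $\mathrm P\neq\mathrm{NP}$, no policy computable in polynomial time, uniform or targeted, is always within a constant factor of the optimum. For polynomially bounded weights, a factor $O(\log N)$ can be achieved, where $N$ is the number of agents.

Section 2 discusses earlier work and Section 3 presents the model. Sections 4 and 5 treat equilibrium and policy, and Section 6 concludes. Proofs are in the Appendix.

## 2 Related literature

BM build on the approximation of Lee, Tenneti and Eun (2019) to the $N$-intertwined dynamics of Van Mieghem, Omic and Kooij (2009). We cite BM by the numbering of the July 2020 preprint. Their Theorem 3.1 obtains an equilibrium from Rosen (1965), using the concavity asserted in their Lemma 3.2. We show that both statements fail.

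Pure equilibria exist in the inoculation games of Aspnes, Chang and Yampolskiy (2006) and of Saha, Adiga and Vullikanti (2014). The closest negative results are those of Kumar et al. (2010), for inoculation against an infection of limited range, and of Papadimitriou and Peng (2021), for public goods on directed networks. Those results on pure equilibria assume binary actions. Here actions are divisible, costs are linear, agents are identical and links are undirected, so the binary choices and the directed influence must both be produced by the epidemic dynamics. Our last step uses the familiar correspondence between equilibria and kernels of digraphs.

The planner's epidemic loss is the total communicability of the network. Arrigo and Benzi (2016) give heuristics for modifying this quantity, and Yi et al. (2020) prove NP-hardness of discrete link deletion in other epidemic models. We know of no earlier inapproximability result for the continuous problem considered here. Ours rests on the hardness of length-bounded cuts (Baier et al., 2010; E. Lee, 2017). Our upper bound borrows the logarithmic variables of geometric programming, used for epidemic control by Preciado, Zargham and Sun (2013).

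## 3 The model

### 3.1 Notations

A network is a symmetric non-negative $N\times N$ matrix with zero diagonal. We write $\mathbf 1$ for the all-ones vector, $\|\cdot\|$ for the Euclidean and spectral norms, and $|D|=\sum_{i<j}d_{ij}$. For a network $W$, let
$$p_t(i,j)=(e^{tW})_{ij},\qquad u_t=e^{tW}\mathbf 1,\qquad f_i(W)=u_1(i),\qquad F(W)=\sum_i f_i(W).$$
We call $f_i$ the *exposure* of agent $i$.

### 3.2 Prophylactic behaviour

All agents have the same initial infection probability $\alpha\in(0,1)$ and the same disutility $\delta>0$. The contagion rate $\beta$, the horizon $\bar t$ and the unit cost $\rho$ are positive. Given a network $A$, agent $i$ chooses a symmetric matrix $D^i\ge0$, subject to $\sum_jD^j\le A$. In the local game, $D^i$ must be supported on the links of $i$. With $\tau=\beta\bar t(1-\alpha)$, the payoff in BM is
$$-\frac{\delta\alpha}{1-\alpha}\Big(e^{\tau(A-\sum_jD^j)}\mathbf 1\Big)_i-\rho\,\mathbf 1^\top D^i\mathbf 1 .$$
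We multiply all weights by $\tau$ and divide payoffs by $-\delta\alpha/(1-\alpha)$. Agent $i$ then minimises the loss
$$c_i=f_i(W)+R\,|D^i|,\qquad W=A-\sum_jD^j,\qquad R=\frac{2\rho}{\delta\alpha\beta\bar t}.$$
As in BM, a *Nash Equilibrium* is a pure profile at which no agent gains from an admissible deviation. A *Social Optimum* minimises
$$S(W)=F(W)+R\,|A-W|$$
over networks $W\le A$. We denote the minimum by $S^*$.

### 3.3 Marginal benefits

**Lemma 3.1.** *For a link $e=\{j,l\}$,*
$$\partial_e f_i(W)=\int_0^1\big[p_s(i,j)\,u_{1-s}(l)+p_s(i,l)\,u_{1-s}(j)\big]\,ds. \tag{3.1}$$
*If $\partial_ef_i(A)<R$, then at any profile agent $i$ strictly gains by withdrawing a positive investment in $e$.*

**Remark 3.1.** Lemma 3.2 of BM differentiates the exponential as if $W$ commuted with its perturbation, and so differs from (3.1). Its concavity claim fails already on a star. Give the centre one link of weight $x$ and $n$ links of weight $b/n$. Its exposure is $\cosh\varrho+(x+b)\sinh(\varrho)/\varrho$, where $\varrho^2=x^2+b^2/n$. As $n\to\infty$ this tends to $e^x+b\sinh(x)/x$, whose Hessian has negative determinant for $x>0$.

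## 4 Individual behaviour

### 4.1 The existence threshold

**Theorem 4.1.** *Fix $\delta,\alpha,\beta,\bar t,\rho$. The following holds in both the local and the global game.*

1. *If $R\le1$, every network has a Nash Equilibrium, in which all links are deleted.*
2. *If $R>1$, some irreducible aperiodic network has no Nash Equilibrium. Deciding whether an irreducible aperiodic network has one is NP-hard. This remains true with a bounded number of contacts per agent and weights from a fixed finite set, where the bound and the set depend on the parameters.*

Non-existence survives small changes to the network. For small $\alpha$, it also survives the removal of the Lee–Tenneti–Eun approximation.

**Proposition 4.1.** *Fix $R>1$, one of the two games, and a network $A$ without equilibrium. There is $\eta>0$ such that, on every network $A'$ with $\|A'-A\|\le\eta$, every profile leaves some agent a gain larger than $\eta$. In particular, some complete networks have no equilibrium. For all small enough $\alpha$, with $R$ fixed, the same conclusion holds when infection probabilities follow the $N$-intertwined dynamics.*

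### 4.2 Simulation of binary games

**Definition 4.1.** A *$\Delta$-bounded binary game* has a finite set $V$ of players. Player $v$ chooses $y_v\in\{0,1\}$ and has loss
$$y_v\Big(\theta_v+\sum_{w\ne v}\sigma_{vw}y_w\Big),$$
where $\theta_v\in\mathbb Z+\frac12$, $\sigma_{vw}\in\mathbb Z$ and $|\theta_v|+\sum_w(|\sigma_{vw}|+|\sigma_{wv}|)\le\Delta$.

No relation between $\sigma_{vw}$ and $\sigma_{wv}$ is required.

**Theorem 4.2.** *Fix $R>1$ and $\Delta$. There are an integer $n$ and a finite set of weights with the following property. From any $\Delta$-bounded binary game one can build, in polynomial time, an irreducible aperiodic network with these weights, $(2n+2)|V|$ agents and boundedly many contacts per agent. Each player $v$ is represented by an agent $h_v$ with $n$ designated weak ties, and:*

1. *the local and global games have the same Nash Equilibria;*
2. *at each equilibrium, $h_v$ either deletes all its weak ties ($y_v=0$) or leaves them all intact ($y_v=1$);*
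3. *the vectors $y$ that occur are exactly the pure equilibria of the binary game.*

### 4.3 The construction

Each player is represented by a *cell*, which consists of:

- a *hub* $h$ and a *partner* $k$, joined by a *strong tie* of weight $a$;
- $n$ *leaves*, each joined to $k$ with weight $g/n$;
- a *clique* of $n$ agents with internal weights $\kappa/(n-1)$, each joined to $h$ by a *weak tie* of weight $\varepsilon/n$.

The parameters will ensure that only hubs invest, and only in their strong and weak ties. The *state* of a cell is $z=(x,b)\in Z=[0,a]\times[0,\varepsilon]$. Here $x$ is the remaining weight of the strong tie and $b$ is the total remaining weight of the weak ties.

For an isolated cell, as $n\to\infty$, the functions $u_t(h)$, $u_t(k)$, $p_t(h,h)$ and $p_t(h,k)$ tend to
$$U_h(t;z)=e^{xt}+g\int_0^t\sinh(xs)\,ds+b\int_0^t\cosh(xs)e^{\kappa(t-s)}ds,$$
$$U_k(t;z)=e^{xt}+g\int_0^t\cosh(xs)\,ds+b\int_0^t\sinh(xs)e^{\kappa(t-s)}ds,$$
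$$P_h(t;z)=\cosh(xt),\qquad P_k(t;z)=\sinh(xt).$$
Up to a constant, the hub's loss tends to $H(z)=U_h(1;z)-R(x+b)$. For $0<a<\ln R$ we set
$$g=\frac{R-e^a}{\int_0^1s\cosh(as)\,ds}>0. \tag{4.1}$$

**Lemma 4.1.** *For every $\varepsilon>0$ there is $\kappa>0$ such that $H$ has exactly two minimisers on $Z$. They are $z^0=(a,0)$ and $z^1=(a_1,\varepsilon)$, with $0<a_1<a$. Moreover, $\partial_bH(z^0)>0>\partial_bH(z^1)$.*

We use this $\kappa$ from now on. Cells will be joined by light links, called *bridges*. Consider a bridge from agent $\xi\in\{h,k\}$ of a cell in state $z$ to agent $\zeta\in\{h,k\}$ of a cell in state $z'$. To first order, it raises the first hub's exposure by its weight times
$$I_{\xi\zeta}(z,z')=\int_0^1P_\xi(s;z)\,U_\zeta(1-s;z')\,ds.$$
The effect of the second hub's choice on the first hub's preference is therefore measured by
$$M_{\xi\zeta}=I_{\xi\zeta}(z^1,z^1)-I_{\xi\zeta}(z^1,z^0)-I_{\xi\zeta}(z^0,z^1)+I_{\xi\zeta}(z^0,z^0).$$

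**Lemma 4.2.** *Fix $R>1$. If $a$ is small enough, and then $\varepsilon$ is small enough, every vector of $\mathbb R^2$ can be written as*
$$\lambda_1(M_{kh},M_{hk})+\lambda_2(M_{hk},M_{kh})+\lambda_3(M_{kk},M_{kk}),\qquad \lambda_1,\lambda_2,\lambda_3>0. \tag{4.2}$$

Thus three undirected bridges suffice to prescribe the two influences between a pair of cells independently.

## 5 Policy response

Proposition 4.8 of BM asserts that uniform distancing is nearly optimal in a particular range of horizons and costs. The next theorem limits any extension to all networks and costs, for any efficiently computable policy.

**Theorem 5.1.** *Let the input be a rational network $A$ and a rational $R$. It is NP-hard to find a network $W\le A$ with $S(W)\le1.13\,S^*$. Under the Unique Games Conjecture, the same is true with $1.13$ replaced by any constant $c\ge1$. Both statements hold for irreducible aperiodic networks with $\|A\|\le\ln N+2$ and $R\le N^2$.*

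The conjecture is due to Khot (2002). A proof has been announced by OpenAI (2026), which would make the second statement unconditional. We do not rely on it.

The hardness factor cannot be much larger. For $y\ge0$ indexed by the links, let $W(y)$ have weights $a_ee^{-y_e}$, and define
$$\Phi(y)=F(W(y))+R\sum_ea_ey_e.$$

**Proposition 5.1.** *The function $\Phi$ is convex, $S(W(y))\le\Phi(y)$ for all $y\ge0$, and*
$$\min_{y\ge0}\Phi(y)\le\max\big\{4,\ \ln\big(N(1+\|A\|)\big)\big\}\,S^*.$$

For polynomially bounded weights, the ellipsoid method applied to $\Phi$ therefore gives an $O(\log N)$-approximation in polynomial time.

## 6 Conclusion

With identical agents, existence of a pure equilibrium can be guaranteed on all networks only when $R\le1$. Allowing agents to subsidise distant links does not move this threshold. Above it, bounds on the Price of Anarchy or the Price of Autarky must be read as conditional on existence, unless the network is restricted.

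Three questions remain open. Our networks without equilibrium are large and the gains from deviating are small, so the best guarantee for approximate equilibria is unknown. Theorem 5.1 lets $R$ grow with $N$, and does not settle the planner's problem at fixed $R$. Finally, a gap remains between its hardness factor and the logarithm of Proposition 5.1.

## Appendix

**Proof of Lemma 3.1.** The derivative of $e^W$ in a direction $E$ is $\int_0^1e^{sW}Ee^{(1-s)W}ds$, which gives (3.1). The function $f_i$ is a power series in the link weights with non-negative coefficients. Hence $\partial_ef_i(W)\le\partial_ef_i(A)<R$ whenever $0\le W\le A$. Withdrawing an investment is always admissible, and it saves $R$ per unit. ∎

**Proof of Lemma 4.1.** Write $H(x,b)=q(x)+b\,r(x)$, where
$$q(x)=e^x+g\int_0^1\sinh(xs)\,ds-Rx,\qquad r(x)=\int_0^1\cosh(xs)e^{\kappa(1-s)}ds-R.$$
On $[0,a]$ the function $q$ is strictly convex, and $q'(a)=0$ by (4.1). So $a$ is its unique minimiser. The function $r$ is convex, with $r'(0)=0<r'(a)$.

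Since $\sinh(a)/a<R$, there is a unique $\kappa_0>0$ with
$$\int_0^1\cosh(as)e^{\kappa_0(1-s)}ds=R. \tag{A-1}$$
At $\kappa=\kappa_0$ we have $H(a,\varepsilon)=q(a)$ and $\partial_xH(a,\varepsilon)>0$, so $\min_xH(x,\varepsilon)<q(a)$. This minimum is continuous and strictly increasing in $\kappa$, and tends to infinity. Choose the $\kappa>\kappa_0$ at which it equals $q(a)$.

Let $a_1$ be the unique minimiser of $H(\cdot,\varepsilon)$. It lies in $(0,a)$, because $\partial_xH(0,\varepsilon)<0<\partial_xH(a,\varepsilon)$. For $0<b<\varepsilon$, the value $H(x,b)$ is a strict convex combination of $H(x,0)$ and $H(x,\varepsilon)$. Both are at least $q(a)$, and they attain this value at different $x$. So $z^0$ and $z^1$ are the only minimisers. Finally, $r(a)>0$ because $\kappa>\kappa_0$, and
$$\varepsilon\, r(a_1)=q(a)-q(a_1)<0. \tag{A-2}$$
∎

**Proof of Lemma 4.2.** First fix $a$ and let $\varepsilon\to0$. By (A-2), $q(a_1)-q(a)\le\varepsilon R$, so $a_1\to a$. Since $\kappa>\kappa_0$ and $r(a_1)<0$, it follows that $\kappa\to\kappa_0$. The condition $q'(a_1)+\varepsilon r'(a_1)=0$ then gives
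$$\frac{a-a_1}{\varepsilon}\to\mu:=\frac{r'(a)}{q''(a)}\Big|_{\kappa=\kappa_0}>0.$$
Consequently
$$\frac{M_{\xi\zeta}}{\mu\varepsilon^2}\to\bar M_{\xi\zeta}:=-\int_0^1\partial_xP_\xi(s)\,Y_\zeta(1-s)\,ds,\qquad Y_\zeta:=\partial_bU_\zeta-\mu\,\partial_xU_\zeta,$$
with all derivatives taken at $z=(a,0)$ and $\kappa=\kappa_0$.

Now let $a\to0$. Both $g$ and $\kappa_0$ stay bounded. Put $\nu_j=\int_0^1s^je^{\kappa_0(1-s)}ds$. Then $r'(a)=a\nu_2+O(a^3)$ and $q''(a)=1+O(a)$, so $\mu=a\nu_2+O(a^2)$. Uniformly on $[0,1]$,
$$\partial_xP_h(t)=O(a),\qquad \partial_xP_k(t)=t+O(a^2),\qquad \partial_xU_h(t)=O(1),\qquad \partial_xU_k(t)=t+O(a).$$
Hence
$$Y_h(t)=\int_0^te^{\kappa_0(t-s)}ds+O(a),\qquad Y_k(t)=a\Big[\int_0^tse^{\kappa_0(t-s)}ds-\nu_2t\Big]+O(a^2).$$
The convolution identities $t*1=t^2/2$ and $t*t=t^3/6$ give
$$\bar M_{kh}=-\frac{\nu_2}2+O(a),\qquad \bar M_{hk}=O(a^2),\qquad \bar M_{kk}=\frac a6(\nu_2-\nu_3)+O(a^2).$$
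Here $\nu_2\ge1/3$ and $\nu_2-\nu_3\ge1/12$. So for small $a$, and then small $\varepsilon$,
$$|M_{hk}|<-M_{kh},\qquad M_{kk}>0.$$
The first two vectors in (4.2) are thus linearly independent, and every vector has a representation with real coefficients. The strictly positive triple $\big(1,1,-(M_{kh}+M_{hk})/M_{kk}\big)$ represents zero. Adding a large multiple of it makes all coefficients positive. ∎

**Proof of Theorem 4.2.** We choose $a$, then $\varepsilon$, then $\gamma>0$, each sufficiently small, and set $n=\lceil\gamma^{-2}\rceil$. The constants in $O(\gamma)$ and $O(\gamma^2)$ may depend on $R,\Delta,a,\varepsilon$. They do not depend on the binary game or on its size.

*Step 1: the network.* Order the players and take one cell for each. Call a pair $v<w$ *joined* if $(\sigma_{vw},\sigma_{wv})\ne(0,0)$ or if $v,w$ are consecutive. Fix one representation (4.2) for each possible value of $(\sigma_{vw},\sigma_{wv})$. For each joined pair, add the bridges
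$$\{k_v,h_w\},\quad\{h_v,k_w\},\quad\{k_v,k_w\},$$
with weights $\gamma\lambda_1$, $\gamma\lambda_2$, $\gamma\lambda_3$ respectively.

Define
$$\Gamma_v(z)=\omega_vb_vJ(x_v)+\sum\lambda\, I_{\xi\zeta}(z_v,z_w),\qquad J(x)=\int_0^1(1-s)\cosh(xs)e^{\kappa(1-s)}ds>0.$$
The sum runs over the bridges $\{\xi_v,\zeta_w\}$ at cell $v$, with $\gamma\lambda$ the weight of the bridge, and $\omega_v$ is a number to be chosen.

Suppose each other cell $w$ is in state $z^{y_w}$. By (4.2), moving cell $v$ from $z^0$ to $z^1$ changes $\Gamma_v$ by $\omega_v\varepsilon J(a_1)+\sum_w\sigma_{vw}y_w$, plus a constant independent of $y$ and $\omega_v$. Choose $\omega_v$ so that this change equals
$$\theta_v+\sum_w\sigma_{vw}y_w. \tag{A-3}$$
In the clique of cell $v$, replace $\kappa$ by $\kappa_v=\kappa+\gamma\omega_v>0$. The functions $U$, $H$, $I$ and $J$ keep the value $\kappa$.

This defines $A$. Each cell is joined to at most $\Delta+2$ others. So only finitely many weights can occur, and the number of contacts per agent is bounded. The network is connected and contains triangles, hence is irreducible and aperiodic.

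*Step 2: uniform estimates.* Let $W$ be obtained from $A$ by lowering strong and weak ties, not necessarily evenly. Call hubs and partners *central*, and all other agents *peripheral*. The row sums of $W$ are bounded independently of $\gamma$ and $|V|$. So are those of $e^{tW}$ for $t\le1$. Vector estimates below are in the maximum norm.

For peripheral $j$, every entry in column $j$ of $W$ is $O(1/n)=O(\gamma^2)$. The exponential series gives
$$p_t(i,j)=\mathbb 1_{\{i=j\}}+O(\gamma^2)\quad\text{for all } i.$$
The equation $\dot u=Wu$ gives $u_t=1+O(\gamma^2)$ on leaves. On the clique of cell $v$ it reads $\dot u=Ku+O(\gamma^2)$, where $K\ge0$ and $K\mathbf 1=\kappa_v\mathbf 1$. So $u_t=e^{\kappa_vt}+O(\gamma^2)$ there.

On the central agents we therefore have
$$\dot u=(B+\gamma\Lambda)u+\phi+O(\gamma^2).$$
Here $B$ is the matrix of remaining strong ties, $\gamma\Lambda$ is the matrix of bridges, and
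$$\phi_t(k_v)=g,\qquad \phi_t(h_v)=b_ve^{\kappa t}(1+\gamma\omega_vt).$$
Likewise, for central $j$, the central part of $p_t(\cdot,j)$ satisfies $\dot p=(B+\gamma\Lambda)p+O(\gamma^2)$.

Variation of constants now gives, up to errors $O(\gamma)$,
$$u_t(i)\simeq\begin{cases}1&i\text{ a leaf},\\ e^{\kappa t}&i\text{ in a clique},\\ U_\xi(t;z_v)&i=\xi_v,\end{cases}\qquad p_t(i,j)\simeq\begin{cases}\cosh(x_vt)&i=j\in\{h_v,k_v\},\\ \sinh(x_vt)&\{i,j\}=\{h_v,k_v\},\\ \mathbb 1_{\{i=j\}}&\text{otherwise}.\end{cases} \tag{A-4}$$
Substituting (A-4) into the term $\gamma\Lambda u$ gives the next order. If each hub pays for the reductions in its own cell, then
$$c_{h_v}=R(a+\varepsilon)+H(z_v)+\gamma\Gamma_v(z)+O(\gamma^2). \tag{A-5}$$

*Step 3: only hubs invest.* We claim that $\partial_ef_i(A)<R$ unless $i$ is a hub and $e$ is one of its strong or weak ties. By (3.1) and (A-4), each such derivative is within $O(\gamma)$ of one of finitely many numbers, which depend only on $R,a,\varepsilon$. It suffices to show that their limits as $\varepsilon\to0$ are below $R$ when $a$ is small.

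By (4.1), $g=2(R-1-a)+O(a^2)$. At $z=(a,0)$ it follows that
$$U_h(t)=1+O(a),\qquad \int_0^1U_k(t)\,dt=1+\frac{a+g}2+O(a^2)=R-\frac a2+O(a^2).$$
The following cases are exhaustive.

- If $i\notin e$, the limit is $O(a)$.
- If $e=\{i,j\}$ and $j$ is a leaf or a hub, the limit is $1+O(a)$.
- If $e=\{i,k_w\}$ and $i\ne h_w$, the limit is at most $\cosh(a)\int_0^1U_k=R-a/2+O(a^2)$.
- If $e=\{i,j\}$ lies inside a clique, the limit is $\int_0^1e^{\kappa_0t}dt$, which is below $R$ by (A-1).

Since $R>1$, the claim follows.

By Lemma 3.1, all these investments vanish at equilibrium. Any deviation that uses them is improved by dropping them. Both games therefore have exactly the equilibria of the *reduced game*, in which each hub chooses the weights of its strong and weak ties and nobody else acts. These sets of ties are disjoint, so the reduced game has no shared constraints. This proves assertion 1.

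*Step 4: best responses are binary.* Choose disjoint closed rectangular neighbourhoods $Q^0,Q^1$ of $z^0,z^1$ in $Z$, independent of $\gamma$ and of the binary game, such that:

- $r(x)>0$ on $Q^0$ and $r(x)<0$ on $Q^1$;
- each $\Gamma_v$ changes by at most $1/8$ when every cell $w$ moves from $z^{y_w}$ to any point of $Q^{y_w}$.

Outside $Q^0\cup Q^1$, the function $H$ exceeds its minimum by a fixed positive amount. By (A-5), for small $\gamma$ every best response has its state in $Q^0\cup Q^1$, whatever the other hubs do.

By (3.1) and (A-4), the derivative of $c_{h_v}$ in the remaining weight of any one weak tie is $r(x_v)+O(\gamma)$. A best response in $Q^0$ therefore deletes every weak tie, and one in $Q^1$ leaves every weak tie intact. So all best responses lie in the two segments
$$Z^j=Q^j\cap\{b=j\varepsilon\},\qquad j\in\{0,1\},$$
on which the state determines the strategy. This proves assertion 2.

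*Step 5: the equilibria correspond.* Suppose each hub $w\ne v$ plays in $Z^{y_w}$. By (A-3), (A-5) and the choice of $Q^0,Q^1$,
$$\min_{Z^1}c_{h_v}-\min_{Z^0}c_{h_v}=\gamma\Big(\theta_v+\sum_w\sigma_{vw}y_w+\vartheta\Big)+O(\gamma^2),\qquad|\vartheta|\le\tfrac14.$$
The quantity (A-3) has absolute value at least $1/2$. For small $\gamma$, every best response of $h_v$ thus lies in $Z^j$, where $j$ is the best response of $v$ in the binary game. Hence every equilibrium of the reduced game induces an equilibrium of the binary game.

Conversely, let $y$ be an equilibrium of the binary game, and confine each hub $h_v$ to $Z^{y_v}$. Its loss is continuous. It is also convex in the single variable $x_v$, being a power series with non-negative coefficients plus an affine term. A game with compact convex strategy sets and continuous losses, each convex in the player's own strategy, has an equilibrium (Rosen, 1965, Theorem 1). At such an equilibrium, the unconfined best responses of $h_v$ lie in $Z^{y_v}$ by the preceding paragraph. It is therefore an equilibrium of the reduced game. This proves assertion 3.

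Finally, the weights can be made rational in the original units. Take $a,\varepsilon\in\tau\mathbb Q$, and move each of $g$, $\kappa_v$ and $\gamma\lambda$ to a positive number in $\tau\mathbb Q$ within distance $\gamma^2$. The strategy sets of the reduced game are unchanged, and (A-4) and (A-5) still hold. ∎

**Proof of Theorem 4.1.** Let $R\le1$. Assign each link to one endpoint, which deletes it. In either game, agent $i$ can deviate only by restoring some total weight $d$ on its own links. This saves $Rd\le d$, while $f_i$ rises from $1$ to at least $1+d$. So the profile is an equilibrium.

Let $R>1$. Given a loopless digraph, set $\theta_v=-1/2$, and set $\sigma_{vw}=1$ if $v\to w$ is an arc and $\sigma_{vw}=0$ otherwise. Player $v$ prefers action $1$ exactly when none of its successors plays $1$. The equilibria are thus the *kernels*: the independent sets that contain a successor of every vertex outside them.

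The directed triangle has no kernel. Deciding whether a digraph of total degree at most three has a kernel is NP-complete (Fraenkel, 1981). The corresponding games are $4$-bounded, so Theorem 4.2 gives both claims. ∎

**Proof of Proposition 4.1.** In the $N$-intertwined model, scale time by $\bar t$ and weights by $\beta\bar t$. Let $y_i$ be minus the logarithm of the probability that $i$ is healthy. Then
$$\dot y_i=\sum_jw_{ij}(1-e^{-y_j}),\qquad y_i(0)=-\ln(1-\alpha).$$
The loss divided by $\delta\alpha$ is $y_i(1)/\alpha+R|D^i|$. On bounded sets of networks $y=O(\alpha)$, so $y/\alpha$ solves $\dot u=Wu+O(\alpha)$. Hence $y_i(1)/\alpha\to f_i(W)$ uniformly on such sets as $\alpha\to0$.

Suppose that either conclusion fails. Then there are networks $A_m\to A$, exposures converging to $f_i$ uniformly on bounded sets, and admissible profiles $D_m$ whose largest gain from deviation tends to zero. Pass to a subsequence with $D_m\to D$. The profile $D$ is admissible for $A$.

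If $X$ is an admissible deviation of $i$ from $D$, the entrywise minimum of $X$ and $A_m-\sum_{j\ne i}D^j_m$ is an admissible deviation from $D_m$, and it tends to $X$. So $X$ yields no gain. Thus $D$ is an equilibrium for $A$, a contradiction. ∎

**Proof of Theorem 5.1.** An *$L$-cut* of an undirected, unweighted graph with terminals $o\neq d$ is a set of edges meeting every $o$–$d$ path with at most $L$ edges. We use two results.

- For $L=4$, the minimum $L$-cut is NP-hard to approximate within a factor $1.1377$ (Baier et al., 2010).
- Under the Unique Games Conjecture, for every constant $c$ there is a constant $L$ for which it is NP-hard to approximate within a factor $c$ (E. Lee, 2017, Theorem 1.4 of the arXiv version).

Fix $L$. Let $G$ be a connected simple graph with $m$ edges and minimum $L$-cut size $k^*\ge1$. We may assume that $m$ is large in terms of $L$. Set
$$\varepsilon=m^{-2L-4},\qquad\eta=m\varepsilon,\qquad n=\eta^{-2L-2},\qquad\lambda=\lceil\ln n\rceil,\qquad R=m^3n/\varepsilon.$$
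Give each edge of $G$ weight $\varepsilon$. Attach $n$ new leaves to $o$, each with weight $n^{-1/2}$. Add two agents forming a triangle with $d$, with weights $\lambda/2$. The resulting network $A$ is rational, irreducible, aperiodic and of polynomial size. It satisfies $\|A\|\le\lambda+\eta\le\ln N+2$, and $R\le N^2$.

*A small cut gives a cheap policy.* Delete a minimum $L$-cut. Write the remaining network as $W=B+E$, where $B$ consists of the star and the triangle. Then $\|B\|=\lambda$ and $\|E\|\le\eta$.

We have $F(W)=\|e^{W/2}\mathbf 1\|^2$. Split $\mathbf 1=\mathbf 1_\Sigma+\mathbf 1'$, where $\Sigma$ is the vertex set of the star. At most $m+2$ agents lie outside $\Sigma$, so
$$\|e^{W/2}\mathbf 1'\|\le\sqrt{m+2}\;e^{(\lambda+1)/2}=O(\sqrt{mn}).$$
Expand $e^{(B+E)/2}\mathbf 1_\Sigma$ in powers of $E$ by iterated variation of constants. The term of order $j$ has norm at most $\sqrt{n+1}\,e^{\lambda/2}\eta^j/j!$.

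For $j\le L$, every vector occurring in this term vanishes on the triangle, because $d$ is now more than $L$ edges away from $o$. Off the triangle, $B$ has norm $1$. So $e^{\lambda/2}$ can be replaced by $e^{1/2}$ in these terms. Summing over $j$,
$$\|e^{W/2}\mathbf 1_\Sigma\|=O\big(\sqrt n\,(1+\sqrt n\,\eta^{L+1})\big)=O(\sqrt n).$$
Thus $F(W)=O(mn)$, which is at most $m^2n=R\varepsilon/m$ for large $m$. Therefore
$$S^*\le R\varepsilon\,(k^*+1/m). \tag{A-6}$$

*A cheap policy gives a small cut.* Given any network $W\le A$, we find an $L$-cut $C$ with
$$|C|\le\frac{S(W)}{R\varepsilon(1-1/m)}. \tag{A-7}$$
If $S(W)\ge R\varepsilon m$, take all edges of $G$. Otherwise $F(W)<m^4n$ and $|A-W|<\eta$. Let $C$ be the set of edges of $G$ whose remaining weight is below $\varepsilon/m$. It satisfies (A-7).

Suppose that an $o$–$d$ path with $j\le L$ edges avoids $C$. The star retains total weight at least $\sqrt n/2$. The remaining triangle $T$ has weights at least $(\lambda-1)/2$, so $(e^{sT})_{dd}\ge e^{(\lambda-1)s}/3$.

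Expand $e^W$ in powers of $W-T$. All terms are non-negative. Keep only the walks that go from a leaf to $o$, follow the path to $d$, move within the triangle, and return along the path to a leaf. They have $2j+2$ holding times outside the triangle. Integrating over the sum $s$ of these times gives
$$F(W)\ge\frac n4\Big(\frac\varepsilon m\Big)^{2j}\int_0^{1/\lambda}\frac{s^{2j+1}}{(2j+1)!}\,\frac{e^{(\lambda-1)(1-s)}}3\,ds\ \ge\ \frac{c_L\,n^2(\varepsilon/m)^{2L}}{\lambda^{2L+2}}=\frac{c_L\,m^6n}{\lambda^{2L+2}},$$
where $c_L>0$ depends only on $L$. Since $\lambda=O_L(\log m)$, this exceeds $m^4n$ for large $m$, a contradiction. So $C$ is an $L$-cut.

By (A-6) and (A-7), a policy with $S(W)\le cS^*$ yields an $L$-cut of size at most $c\,\frac{m+1}{m-1}\,k^*$. Both hardness statements follow. ∎

**Proof of Proposition 5.1.** The function $F(W(y))$ is a convergent sum of exponentials of linear forms in $y$, with non-negative coefficients. So $\Phi$ is convex. The bound $1-e^{-y}\le y$ gives $S(W(y))\le\Phi(y)$.

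Let $W^*=A-D$ be a Social Optimum. Put $\eta=1/(N(1+\|A\|))$ and $W'=W^*+\eta D$. Then $W'=W(y)$, where
$$y_e=-\ln\big(1-(1-\eta)d_e/a_e\big)\le\frac{d_e}{a_e}\ln\frac1\eta,$$
by convexity in $d_e/a_e\in[0,1]$.

Moreover, $\|W'-W^*\|\le1/N$. By the Perron–Frobenius theorem, $e^{\|W^*\|}\le\operatorname{tr}e^{W^*}\le F(W^*)$. Hence
$$F(W')\le F(W^*)+N\|W'-W^*\|\,e^{\|W^*\|+1}\le(1+e)F(W^*).$$
It follows that $\Phi(y)\le4F(W^*)+\ln(1/\eta)\,R|D|$, which proves the bound. ∎
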